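\documentclass[letterpaper,11pt,leqno]{amsart}
\usepackage{amsmath,amssymb,geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\Hi}{\mathcal H}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\prox}{prox}
\DeclareMathOperator{\proj}{proj}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator*{\argmax}{argmax}

\begin{document}

\title[Vanishing regularization and dual averaging]{Sharp thresholds for the regularized Newton dynamic with a vanishing parameter, and divergent iterates for dual averaging}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study the dynamic $\lambda(t)\dot x+\dot v+v+Bx=0$, $v\in\partial\Phi(x)$, in a Hilbert space, where $\Phi$ is closed and convex, $B$ is cocoercive, and $\partial\Phi+B$ has a zero. Abbas and Attouch proved weak convergence of the orbits for constant $\lambda$, and proposed to let $\lambda$ vanish. Among the nonincreasing parameters with $e^t\lambda(t)$ nondecreasing, we determine exactly those for which weak convergence always holds. In infinite dimension the threshold is $\lambda\sim1/t$. When $B$ is a gradient, a second exact criterion allows $e^{-ct}$ for every $c<1$. In finite dimension $d\ge3$ the criterion is $e^t\lambda(t)\to+\infty$.

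For $\lambda=e^{-t}$ the dynamic is dual averaging in continuous time. We show that the iterates of this algorithm can fail to converge for a convex objective with Lipschitz gradient, under the usual step size limitation. On one problem in $\R^3$ this happens for every continuous strongly convex regularizer, from a suitable initial point. On the $3\times3$ density matrices it happens for the lazy projected gradient method and for the matrix exponentiated gradient method, both started at $I/3$.
\end{abstract}

\maketitle

\section*{Introduction}

Let $\Hi$ be a real Hilbert space. We call $(\Phi,B)$ an \emph{admissible pair} if $\Phi:\Hi\to\R\cup\{+\infty\}$ is proper, convex and lower semicontinuous, if $B:\Hi\to\Hi$ satisfies, for some $\beta>0$,
\[
\ip{Bx-By}{x-y}\ge\beta\|Bx-By\|^2\qquad(x,y\in\Hi),
\]
and if $S=\{z:\ \partial\Phi(z)+Bz\ni0\}$ is nonempty. The pair is \emph{potential} if, in addition, $B=\nabla\Psi$ with $\Psi$ convex. Our subject is the regularized Newton dynamic
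\begin{equation}\label{RN}
v(t)\in\partial\Phi(x(t)),\qquad \lambda(t)\dot x(t)+\dot v(t)+v(t)+Bx(t)=0 .
\end{equation}
The smaller the Levenberg--Marquardt parameter $\lambda$, the closer \eqref{RN} is to a Newton method.

The system without $B$ is due to Attouch and Svaiter \cite{AS}. For any maximal monotone operator with a zero, they obtained weak convergence when $\lambda$ is bounded and $\liminf\dot\lambda/\lambda>-1$, and the estimate $\|v(t)\|=O(e^{-t})$ when $\lambda=e^{-t}$. The split system was introduced in \cite{AAS}, with an asymptotic analysis for potential pairs; see \cite{Ab,BCs} for later developments. Abbas and Attouch \cite[Theorem 1.8]{AA} proved weak convergence for all admissible pairs when $\lambda$ is constant. With fast methods in view, they proposed to extend this result to a vanishing parameter, taking $e^{-t}$ as the model \cite[Remarks 1.3 and 3.3]{AA}. We determine how far this can be done.

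\smallskip
1. We consider the whole range between the two cases: $\lambda$ is nonincreasing and $e^t\lambda(t)$ is nondecreasing. In this range the orbits are bounded and the residual $v+Bx$ tends to zero. Theorem \ref{main} gives a necessary and sufficient condition for the weak convergence of all orbits in each of the following classes of problems.
\begin{center}
\renewcommand{\arraystretch}{1.5}
\begin{tabular}{l|l}
class of problems & condition, as $t\to+\infty$\\ \hline
admissible pairs, $\dim\Hi=\infty$ & $\liminf\ \lambda(t)^2\int_0^t\lambda^{-1}>0$\\
potential pairs, $\dim\Hi=\infty$ & $\liminf\ \lambda(t)\int_0^t\lambda^{-1}>1$\\
admissible or potential pairs, $3\le\dim\Hi<\infty$ & $e^t\lambda(t)\to+\infty$
\end{tabular}
\end{center}
For $\lambda=(1+t/a)^{-a}$ the first condition means $a\le1$. So the theorem of Abbas and Attouch extends to $\lambda\sim1/t$, and to no faster power. This barrier appears only when infinite dimension and a non-potential term are combined. For $\lambda=e^{-ct}$ the second condition means $c<1$. The parameter $(1+t)e^{-t}$ satisfies only the third condition, and $e^{-t}$ satisfies none.

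\smallskip
2. For $\lambda=e^{-t}$, system \eqref{RN} is the continuous form of the dual averaging method of Nesterov \cite{Ne} and Xiao \cite{Xi}. Theorems on the convergence of the iterates of dual averaging and mirror descent, such as those in \cite{BBT,MS}, assume that the Bregman distance to a point vanishes along every sequence that converges to this point. Pauwels \cite{Pa} showed how restrictive such conditions are outside polytopes. Bolte and Pauwels \cite{BP} constructed a divergent mirror descent sequence from a linear objective and a specially designed kernel. With a continuous strongly convex kernel on a compact set, a linear objective always gives convergence, so their example leaves the standard regularizers undecided.

Theorem \ref{DA} gives one convex problem in $\R^3$ on which every continuous strongly convex regularizer has divergent iterates for some initial point. Theorem \ref{MEG} gives an explicit convex objective on the $3\times3$ density matrices for which the Euclidean and the entropic methods both diverge from their standard initial point. The entropic method is the matrix exponentiated gradient algorithm of \cite{TRW}. Both objectives have a $1$-Lipschitz gradient, and the steps may be any nonsummable sequence in $]0,2]$.

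\smallskip
3. The Lyapunov analysis starts from the Bregman function used in \cite{AA}. To reach the threshold $1/t$ we add a velocity estimate, Lemma \ref{velocity}, which plays the part of the contraction property of a semigroup. Its proof doubles the time variable, in the manner of Kru\v zkov \cite{Kr}. As in the counterexamples to \emph{strong} convergence of Baillon \cite{Ba} and Hundal \cite{Hu}, our infinite-dimensional orbits carry a weakly null component of almost constant norm. Here this component serves as a reserve of energy, which the orbit borrows and returns infinitely often.

\smallskip
Section \ref{S1} states the main theorem and proves its convergence assertions. Section \ref{S2} constructs the divergent orbits in infinite dimension. Section \ref{S3} treats dual averaging and completes the finite-dimensional case. Section \ref{S4} lists some remaining questions.

\section{The regularized Newton dynamic with a vanishing parameter}\label{S1}

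\subsection{Definition, change of time}
The following is assumed whenever \eqref{RN} is considered.

\smallskip
\noindent\textbf{Hypothesis $\mathbf H_\lambda$:} the function $\lambda:[0,+\infty[\,\to\,]0,+\infty[$ is nonincreasing, and $m(t):=e^t\lambda(t)$ is nondecreasing.

\smallskip
Then $\lambda$ is Lipschitz and $-1\le\dot\lambda/\lambda\le0$. An \emph{orbit} is a locally absolutely continuous pair $(x,v)$ satisfying the inclusion in \eqref{RN} everywhere and the equation almost everywhere. Set
\[
s(t)=\int_0^t\frac{dt'}{\lambda(t')},\qquad \mu=\frac1\lambda .
\]
The variable $s$ runs over $[0,+\infty[$. In this section we use it as the time, and a prime denotes $d/ds$. The equation becomes
\begin{equation}\label{RNs}
x'+\mu v'+v+Bx=0 .
\end{equation}
Since $\mu'=-\dot\lambda/\lambda$, we have
\begin{equation}\label{theta}
\theta:=1-\mu'\in[0,1],\qquad \frac{d}{ds}\log m=\frac\theta\mu .
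\end{equation}
With $y=x+\mu v$ we have $x=\prox_{\mu\Phi}y$ and $y'=-\theta(y-x)/\mu-Bx$. The right side is Lipschitz in $y$. Hence each $(x_0,v_0)$ with $v_0\in\partial\Phi(x_0)$ is the initial value of a unique orbit, which is locally Lipschitz; see \cite[Theorem 3.1]{AAS}. Almost everywhere,
\begin{equation}\label{chain}
\Phi(x)'=\ip v{x'},\qquad\ip{x'}{v'}\ge0,
\end{equation}
by the chain rule \cite[Lemme 3.3]{Br} and the monotonicity of $\partial\Phi$.

\subsection{Convergence of the orbits}

\begin{theorem}\label{main}
Assume $\mathbf H_\lambda$.

\smallskip
a) Let $\dim\Hi=\infty$. The function $x$ converges weakly for every orbit of every admissible pair if and only if
\begin{equation}\label{Ca}
\liminf_{t\to+\infty}\lambda(t)^2s(t)>0 .
\end{equation}

b) Let $\dim\Hi=\infty$. The function $x$ converges weakly for every orbit of every potential pair if and only if
\begin{equation}\label{Cb}
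\liminf_{t\to+\infty}\lambda(t)s(t)>1 .
\end{equation}

c) Let $3\le\dim\Hi<\infty$. The function $x$ converges for every orbit of every admissible pair if and only if
\begin{equation}\label{Cc}
\lim_{t\to+\infty}e^t\lambda(t)=+\infty .
\end{equation}
The criterion is the same for potential pairs, and it is sufficient in every finite dimension.

\smallskip
In all cases the limit belongs to $S$.
\end{theorem}

We prove sufficiency here, and necessity in Sections \ref{S2} and \ref{S3}. Fix an admissible pair and an orbit. The operator $B$ has a constant value $\bar b$ on $S$ \cite[Lemma 1.7]{AA}. Replacing $(\Phi,B,v)$ by $(\Phi+\ip{\bar b}{\cdot},B-\bar b,v+\bar b)$, we may assume that $B=0$ on $S$. Every point of $S$ then minimizes $\Phi$.

\medskip
\noindent\textbf{A. Lyapunov analysis.}
Write $\varrho=v+Bx$ for the residual. For $z\in\operatorname{dom}\Phi$, let
\[
g(z,s)=\Phi(z)-\Phi(x(s))-\ip{v(s)}{z-x(s)}\ge0,\qquad
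\Gamma(z,s)=\tfrac12\|x(s)-z\|^2+\mu(s)g(z,s).
\]
By \eqref{chain}, $\partial_sg=\ip{v'}{x-z}$. So \eqref{RNs} gives
\begin{equation}\label{L0}
\partial_s\Gamma=\mu'g-\ip{\varrho}{x-z}.
\end{equation}
If $\bar v\in\partial\Phi(z)$ and $\tilde g=\Phi(x)-\Phi(z)-\ip{\bar v}{x-z}\ge0$, then $\ip{v-\bar v}{x-z}=g+\tilde g$. Therefore
\begin{equation}\label{L1}
\partial_s\Gamma+\theta g+\tilde g+\ip{Bx-Bz}{x-z}=-\ip{\bar v+Bz}{x-z}.
\end{equation}

\begin{proposition}\label{basic}
The following properties hold.

1. For $z\in S$, $\Gamma(z,\cdot)$ is nonincreasing and $\int_0^\infty\theta g(z,s)\,ds<\infty$. In particular $x$ is bounded.

2. $\int_0^\infty\|\varrho\|^2ds<\infty$ and $\varrho\to0$. Every weak sequential cluster point of $x$ belongs to $S$.

3. If the pair is potential, $\int_0^\infty s\|x'\|^2ds<\infty$.
\end{proposition}

\begin{proof}
Take $z\in S$ and $\bar v=0$ in \eqref{L1}. This gives item 1, and shows that $\tilde g$ and $\ip{Bx}{x-z}$ are integrable. By cocoercivity $Bx\in L^2$. From \eqref{RNs}, \eqref{chain} and $\mu'\le1$,
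\[
\|Bx\|^2=\|x'+\mu v'+v\|^2\ge\|x'\|^2+\|\mu v'\|^2+\big(2\Phi(x)+\mu\|v\|^2\big)'.
\]
Since $\Phi$ is bounded below, $x'$ and $\mu v'$ belong to $L^2$, and so does $\varrho=-x'-\mu v'$. As $B$ is Lipschitz and $\mu\ge\mu(0)$, we also have $\varrho'\in L^2$. Hence $\varrho\to0$. The graph of the maximal monotone operator $\partial\Phi+B$ is demiclosed, which completes item 2.

For a potential pair let $F=(\Phi+\Psi)(x)-(\Phi+\Psi)(z)$. Then $0\le F\le\tilde g+\ip{Bx}{x-z}$, so $F$ is integrable. Moreover $F'=\ip\varrho{x'}\le-\|x'\|^2$. Integrating $(sF)'\le F-s\|x'\|^2$ gives item 3.
\end{proof}

The difficulty is that the term $\mu g$ in $\Gamma$ need not tend to zero. The next lemma removes this difficulty when $x$ moves slowly enough.

\begin{lemma}\label{window}
Suppose that for all large $T$ there are a number $\ell_T\ge\mu(T)$ and an interval $I_T\subset[0,T]$ such that, as $T\to\infty$,
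\[
\inf I_T\to\infty,\qquad\liminf\frac1{\ell_T}\int_{I_T}\theta>0,\qquad\frac1{\ell_T}\int_{I_T}\|x(u)-x(T)\|^2du\to0 .
\]
Then $x$ converges weakly to a point of $S$.
\end{lemma}

\begin{proof}
Let $z\in S$. Since $\mu\le\ell_T$ on $I_T$, Proposition \ref{basic} gives
\[
\int_{I_T}\theta(u)\big(\mu(u)g(z,u)+\|x(u)-x(T)\|^2\big)du=o(\ell_T).
\]
So there are $u_T\in I_T$ with $\mu(u_T)g(z,u_T)\to0$ and $x(u_T)-x(T)\to0$. It follows that $\frac12\|x(T)-z\|^2$ converges to $\lim\Gamma(z,\cdot)$. Thus the distance to each point of $S$ has a limit, and all weak sequential cluster points lie in $S$. Opial's lemma \cite{Op} applies.
\end{proof}

\noindent\textbf{B. A velocity estimate.}
The residual at any one time controls the later motion on all time scales larger than $\mu$.

\begin{lemma}\label{velocity}
If $\ell\ge\mu(T)$ and $0\le a\le T-2\ell$, then
\[
\frac1\ell\int_{T-2\ell}^T\|x(u)-x(T)\|^2du\le4e^3\,\ell^2\|\varrho(a)\|^2 .
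\]
\end{lemma}

\begin{proof}
Apply \eqref{L1} with $z=x(a)$ and $\bar v=v(a)$. Then $\Gamma(z,a)=0$, $\tilde g(s)=g(x(s),a)$, and $\partial_s\Gamma+\tilde g\le\|\varrho(a)\|\sqrt{2\Gamma}$. Hence $\sqrt{2\Gamma}\le\|\varrho(a)\|(s-a)$ for $s\ge a$, and
\begin{equation}\label{start}
\|x(s)-x(a)\|\le\|\varrho(a)\|(s-a),\qquad\int_a^sg(x(u),a)\,du\le\tfrac12\|\varrho(a)\|^2(s-a)^2 .
\end{equation}

On the triangle $a\le u\le s\le T$ consider the Lipschitz functions
\[
P=\Gamma(x(u),s),\quad Q=\Gamma(x(s),u),\quad D=\tfrac12\|x(s)-x(u)\|^2,\quad w=\exp\Big(-\frac{s-u+\mu(u)}\ell\Big).
\]
By the monotonicity of $B$,
\[
\ip{\varrho(s)-\varrho(u)}{x(s)-x(u)}\ge g(x(u),s)+g(x(s),u).
\]
Using \eqref{L0} in each variable, we get $\partial_sP+\partial_uQ\le-\theta(u)g(x(s),u)$. Also $P\ge D$, $Q\le D+\ell g(x(s),u)$, $\partial_sw=-w/\ell$ and $\partial_uw=\theta(u)w/\ell$. Therefore
\[
\partial_s(wP)+\partial_u(wQ)\le\frac w\ell\big(\theta(u)-1\big)D\le0 .
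\]
Integrate over the triangle. Since $P$ and $Q$ vanish on the diagonal,
\[
\int_a^T(wP)(T,u)\,du\le\int_a^T(wQ)(s,a)\,ds\le\int_a^\infty e^{-(s-a)/\ell}\Big(\tfrac12\|x(s)-x(a)\|^2+\ell g(x(s),a)\Big)ds .
\]
By \eqref{start} and an integration by parts, the last integral is at most $2\ell^3\|\varrho(a)\|^2$. Finally $w(T,u)\ge e^{-3}$ for $u\ge T-2\ell$.
\end{proof}

\noindent\textbf{C. Proof of convergence.}
a) Condition \eqref{Ca} says that $\mu(T)\le K\sqrt T$ for some $K$ and all large $T$. Take $\ell_T=K\sqrt T$ and $I_T=[T-2\ell_T,T]$. Then $\int_{I_T}\theta\ge2\ell_T-\mu(T)\ge\ell_T$. Since $\varrho\in L^2$, there is $a\in[T/4,T/2]$ with $\|\varrho(a)\|^2=o(1/T)$. Lemmas \ref{velocity} and \ref{window} give weak convergence.

\smallskip
b) Condition \eqref{Cb} says that $\mu(T)\le(1-2\kappa)T$ for some $\kappa>0$ and all large $T$. Take $\ell_T=T$ and $I_T=[\kappa T,T]$. Then $\int_{I_T}\theta\ge\kappa T$. By the Cauchy--Schwarz inequality and item 3 of Proposition \ref{basic},
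\[
\sup_{u\in I_T}\|x(u)-x(T)\|^2\le\log(1/\kappa)\int_{\kappa T}^\infty s\|x'\|^2ds\to0 .
\]
Lemma \ref{window} applies again.

\smallskip
c) Choose finitely many $z_i\in S$ with the same affine hull as $S$. By \eqref{Cc} and \eqref{theta}, $\int_0^\infty\theta/\mu=\infty$, whereas $\int_0^\infty\theta\sum_ig(z_i,s)\,ds<\infty$. So $\mu(s_n)\sum_ig(z_i,s_n)\to0$ along some sequence $s_n\to\infty$. Since $\Phi$ is constant on $S$, the function $g(\cdot,s)$ agrees on $S$ with an affine function. Hence $\mu(s_n)g(z,s_n)\to0$ for every $z\in S$. Along a subsequence $x(s_n)\to\bar z\in S$, and then $\Gamma(\bar z,s_n)\to0$. As $\Gamma(\bar z,\cdot)$ is nonincreasing, $x(s)\to\bar z$. \qed

\section{Divergent orbits in infinite dimension}\label{S2}

We prove that \eqref{Ca} and \eqref{Cb} are necessary. An example in a closed subspace extends to the whole space by composing the data with the orthogonal projection. So we may take $\Hi=\ell^2\oplus L^2(\R)$. Let $e_0,e_1,\dots$ be the canonical basis of $\ell^2$. In both cases $\Phi$ is the indicator function of the closed convex cone
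\[
C=\{x:\ \ip x{e_n-e_0}\le0\ \text{ for all }n\ge1\}.
\]
We first prescribe the orbit, and then obtain $B$ by an extension theorem.

\subsection{A family of curves}
The curves are parametrized by $\sigma\ge0$. In this section a prime denotes $d/d\sigma$, and we often write $f_\sigma$ for $f(\sigma)$. Fix a smooth nondecreasing $\chi$ with $\chi=0$ on $]-\infty,0]$ and $\chi=1$ on $[1,+\infty[$. The constants in $O(\cdot)$ depend only on $\chi$. The number $\eta\in\,]0,1/4]$ will be taken small with respect to these constants. The construction uses the following data:
\begin{itemize}
\item successive disjoint intervals $J_n=[\sigma_n,\sigma_n+4]\subset[0,+\infty[$, $n\ge1$;
\item a Lipschitz damping $\eps$, with $0<\eps\le\eta$, $|\eps'|\le\eps$ and $\int_0^\infty\eps\le1$;
\item a positive nonincreasing Lipschitz speed $\omega$, tending to zero.
\end{itemize}
We link $\sigma$ to the time by $s=\int_0^\sigma1/\omega$. Thus $t$ and $m$ become functions of $\sigma$, and $\dot\sigma=\omega/\lambda$. We require
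\begin{equation}\label{timing}
\log\frac{m(\sigma_n+3)}{m(\sigma_n+1)}\le2^{-n}\qquad(n\ge1).
\end{equation}

Define
\[
p_n(\sigma)=\eta\big(\chi(\sigma-\sigma_n-1)-\kappa_n\chi(\sigma-\sigma_n-2)\big),
\]
where $\kappa_n$ is chosen so that $\int_0^\infty mp_n'=0$. Since $m$ is nondecreasing, \eqref{timing} gives $1-2^{-n}\le\kappa_n\le1$. Hence $p=\sum_np_n$ takes values in $[0,2\eta]$. Set
\[
Z=p\sum_n\big(\chi(\sigma-\sigma_n)-\chi(\sigma-\sigma_n-3)\big)e_n,\qquad W=Z'+\sum_np_n'e_n .
\]
These vectors are multiples of $e_n$ on $J_n$, and vanish outside $\bigcup J_n$. Let $\varphi_\sigma=(2/\pi)^{1/4}e^{-(\cdot-\sigma)^2}\in L^2(\R)$. This curve has bounded derivatives, and
\[
\ip{\varphi_\sigma}{\varphi_\tau}=k:=e^{-\Delta^2/2},\qquad\Delta:=\tau-\sigma .
\]
Finally put
\[
x=pe_0+Z+\rho\varphi,\qquad d=-(\rho\varphi)'-W,\qquad b=\omega d,
\]
where $\rho\in[1,2]$ is determined by $\|x_\sigma\|^2=4-2\int_0^\sigma\eps$. The quantities $p,p',Z,Z',W,W',\rho',\rho''$ are $O(\eta)$, and $x,x',d,d'$ are $O(1)$.

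\begin{lemma}\label{orbit}
Suppose that a cocoercive operator $B$ on $\Hi$ satisfies $Bx_\sigma=b_\sigma$ for all $\sigma$. Then $(\Phi,B)$ is admissible, and $x$ is the first component of an orbit of \eqref{RN}. It does not converge weakly.
\end{lemma}

\begin{proof}
The curve lies in $C$, and the $n$-th constraint is active on $[\sigma_n+1,\sigma_n+3]$. Define
\[
e^tv=\sum_n\Big(\int_0^\sigma mp_n'\Big)(e_n-e_0).
\]
The $n$-th coefficient is nonnegative and vanishes outside $[\sigma_n+1,\sigma_n+3]$. Hence $v\in\partial\Phi(x)$. By construction,
\begin{equation}\label{force}
x'+\sum_np_n'(e_n-e_0)+d=0 .
\end{equation}
Multiplying by $m\dot\sigma=e^t\omega$ gives $m\dot x+\frac d{dt}(e^tv)+e^tb=0$, which is \eqref{RN}. The curve is bounded and $b\to0$. By demiclosedness, any weak sequential cluster point is a zero of $B$ in $C$, so $S\ne\emptyset$. Lastly, $\ip x{e_0}=p$ increases by $\eta$ on each interval $[\sigma_n+1,\sigma_n+2]$, so it has no limit.
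\end{proof}

The scalar product of \eqref{force} with $x$ gives $\ip dx=\eps$, that is,
\begin{equation}\label{rho}
\rho\rho'=-\eps-\ip WZ .
\end{equation}
Consequently, for all $\sigma$ and $\tau$,
\begin{equation}\label{F}
\ip{d_\sigma}{x_\sigma-x_\tau}=\eps_\sigma+k\rho_\tau(\rho_\sigma\Delta+\rho'_\sigma)+\ip{W_\sigma}{Z_\tau}.
\end{equation}

\subsection{The cocoercive case}
Suppose that \eqref{Ca} fails, so that $\limsup_{s\to\infty}\mu(s)^2/s=+\infty$.

\smallskip
\noindent\textbf{Choice of the data.}
Choose times $s_n$ such that the numbers $\omega_n=2^{n+1}e^3/\mu(s_n)$ satisfy
\[
\omega_1\le\eta,\qquad\omega_{n+1}\le e^{-5}\omega_n,\qquad\omega_n^2s_n\le2^{-n-1}.
\]
For $n=1,2,\dots$ in turn, let $\omega$ equal $\omega_n$ on an interval of length $\omega_ns_n$, and then solve $\omega'=-\omega$ until the value $\omega_{n+1}$ is reached. Let $J_n$ consist of the first four units of this decreasing phase, and take $\eps=\omega$. Then $\int_0^\infty\omega\le\sum\omega_n^2s_n+\omega_1\le1$.

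The $n$-th constant phase lasts $s_n$ in the time $s$. Hence $\mu\ge\mu(s_n)$ on $J_n$. The interval $[\sigma_n+1,\sigma_n+3]$ lasts at most $2e^3/\omega_n$. By \eqref{theta}, condition \eqref{timing} holds.

\smallskip
\noindent\textbf{Cocoercivity along the curve.}
Let $\sigma<\tau$, $\hat W=\omega W/\rho$ and $\hat Z=Z/\rho$. From \eqref{F} and \eqref{rho},
\[
\ip{b_\sigma-b_\tau}{x_\sigma-x_\tau}=I_1+\rho_\sigma\rho_\tau(I_2+I_3),
\]
where
\begin{align*}
I_1&=(1-k)(\omega_\sigma^2+\omega_\tau^2)+k(\rho_\sigma-\rho_\tau)\big(\omega_\sigma^2/\rho_\sigma-\omega_\tau^2/\rho_\tau\big),\\
I_2&=(\omega_\sigma-\omega_\tau)\Delta k,\\
I_3&=-k\ip{\hat W_\sigma-\hat W_\tau}{\hat Z_\sigma-\hat Z_\tau}+(1-k)\big(\ip{\hat W_\sigma}{\hat Z_\tau}+\ip{\hat W_\tau}{\hat Z_\sigma}\big).
\end{align*}
Since $\omega'=-\omega$ on each $J_n$, we have $\|\hat W'\|=O(\eta)|\omega'|$. Also $\|\hat Z'\|=O(\eta)$. So the first term of $I_3$ is $O(\eta^2)I_2$. The second term vanishes unless $\sigma$ and $\tau$ lie in the same $J_n$. In that case it is $O(\eta^2)\omega_\sigma\Delta^2$, while $I_2\ge e^{-8}\omega_\sigma\Delta^2/5$. Thus $I_2+I_3\ge0$ for small $\eta$.

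The second term of $I_1$ is $O(\eta)\omega_\sigma^2\Delta^2k$, and $\Delta^2k\le2(1-k)$. Hence, for small $\eta$,
\[
\ip{b_\sigma-b_\tau}{x_\sigma-x_\tau}\ge\tfrac12\omega_\sigma^2(1-k)\ge\tfrac16\omega_\sigma^2\min(\Delta,1)^2 .
\]
On the other hand $b$ and $b'$ are $O(\omega)$, so $\|b_\sigma-b_\tau\|=O(\omega_\sigma\min(\Delta,1))$. It follows that, for some $\beta>0$, the map $x_\sigma\mapsto x_\sigma-2\beta b_\sigma$ is well defined and nonexpansive. By the Kirszbraun--Valentine theorem \cite{Va}, it extends to a nonexpansive map $N:\Hi\to\Hi$. The operator $B=(I-N)/(2\beta)$ is $\beta$-cocoercive, and Lemma \ref{orbit} applies. This completes the proof of Theorem \ref{main} a). \qed

\subsection{The potential case}
We use the following theorem of Azagra and Mudarra \cite{AM}. If a family $(x_i,b_i,f_i)$ in $\Hi\times\Hi\times\R$ satisfies
\begin{equation}\label{interp}
f_j-f_i-\ip{b_i}{x_j-x_i}\ge\tfrac\beta2\|b_i-b_j\|^2\qquad\text{for all }i,j,
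\end{equation}
then some convex $\Psi:\Hi\to\R$ with $1/\beta$-Lipschitz gradient satisfies $\nabla\Psi(x_i)=b_i$ for all $i$. Such a gradient is $\beta$-cocoercive \cite{BH}.

Suppose that \eqref{Cb} fails. Since $\mu(s)=\mu(0)+s-\int_0^s\theta$, we have $\int_0^T\theta=o(T)$ along a sequence $T\to\infty$. For fixed $K>1$, along this sequence,
\begin{equation}\label{flat}
\int_{T/K}^T\frac\theta\mu\,ds\le\frac{\int_0^T\theta}{T/K-\int_0^T\theta}\longrightarrow0 .
\end{equation}

\noindent\textbf{Choice of the data.}
Take $\eps=\eta e^{-\sigma}$ and $\sigma_n=5n-4$. Let $A\ge1$ be a large constant, depending only on $\chi$, and put $R_n=A/\eps(5n)$. Starting from $\omega(0)=1/R_1$, solve
\[
\omega'=-\min(1,\tilde R_n\omega)\ \text{ on }[5n-5,\sigma_n],\qquad\omega'=-R_n\omega\ \text{ on }J_n,
\]
with $\tilde R_n\ge R_n$ to be chosen. By induction $R_n\omega\le1$ on $[5n-5,5n]$. Hence
\begin{equation}\label{fast}
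A\omega/\eps\le-\omega'\le1 .
\end{equation}
Let $T'$ and $T$ be the values of $s$ at $\sigma_n+1$ and $\sigma_n+3$. Then $T'\ge1/\omega(\sigma_n)$ and $T-T'\le2e^{3R_n}/\omega(\sigma_n)$. So $T'\ge T/K_n$, where $K_n=1+2e^{3R_n}$ does not depend on $\tilde R_n$. The time $T$ is continuous in $\tilde R_n$. It tends to infinity with $\tilde R_n$, because $\omega(\sigma_n)\le1/\tilde R_n$. By \eqref{flat} and \eqref{theta}, we can choose $\tilde R_1,\tilde R_2,\dots$ successively so that \eqref{timing} holds.

\smallskip
\noindent\textbf{Convexity along the curve.}
For small $\eta$,
\begin{equation}\label{two}
-\ip{d_\sigma}{x'_\tau}\ge\tfrac12\quad\text{if }|\Delta|\le\tfrac12,\qquad\qquad\ip{d_\sigma}{x_\sigma-x_\tau}\ge\eps_\sigma\quad\text{if }\Delta\ge\tfrac12 .
\end{equation}
Indeed, the first quantity equals $\rho_\sigma\rho_\tau(1-\Delta^2)k+O(\eta)$. The second bound follows from \eqref{F}, whose last term is $O(\eta^2)$ and vanishes for $\Delta>4$.

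Set $f_\sigma=-\int_\sigma^\infty\ip b{x'}$. By \eqref{two} and \eqref{fast}, $-f'\ge\omega/2$ and $0\le f\le O(1/A)\,\eps\omega$. We claim that, for large $A$,
\[
G:=f_\tau-f_\sigma-\ip{b_\sigma}{x_\tau-x_\sigma}\ge\tfrac18(\omega_\sigma-\omega_\tau)^2 .
\]

i) Let $|\Delta|\le\frac12$. For $u,\tilde u$ between $\sigma$ and $\tau$, \eqref{two} and \eqref{fast} give $\ip{b'_{\tilde u}}{x'_u}\ge|\omega'_{\tilde u}|/4$. Since $|\omega'|\le1$,
\[
G=\int_\sigma^\tau\ip{b_u-b_\sigma}{x'_u}\,du\ge\tfrac14\int_\sigma^\tau(\omega_\sigma-\omega_u)\,du\ge\tfrac18(\omega_\sigma-\omega_\tau)^2 .
\]

ii) Let $\Delta\ge\frac12$. Then $G\ge\omega_\sigma\eps_\sigma-f_\sigma\ge\frac12\omega_\sigma\eps_\sigma\ge\frac12\omega_\sigma^2$.

iii) Let $\Delta\le-\frac12$. Then $G\ge\frac12\int_\tau^\sigma\omega-O(\omega_\sigma)$, and $\int_\tau^\sigma\omega\ge\omega_\sigma(e^{A/2}-1)/A$. So for large $A$ we get $G\ge\frac14\int_\tau^\sigma\omega\ge\frac18(\omega_\tau^2-\omega_\sigma^2)$.

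\smallskip
This proves the claim. By \eqref{fast}, $\|b'\|=O(|\omega'|)$, so $\|b_\sigma-b_\tau\|=O(|\omega_\sigma-\omega_\tau|)$. Thus \eqref{interp} holds for some $\beta>0$. Lemma \ref{orbit} with $B=\nabla\Psi$ completes the proof of Theorem \ref{main} b). \qed

\section{Dual averaging algorithms associated with the critical parameter}\label{S3}

For $\lambda=e^{-t}$ we have $\theta=0$, and the dynamic reads $x=\prox_{(1+s)\Phi}y$, $dy/ds=-Bx$. Let $\Phi$ be the indicator function of a compact convex set $C$, and let $B=\nabla\Psi$. Explicit discretization, with a general regularizer $\Theta$ in place of $\frac12\|\cdot\|^2$, gives
\[
{\rm(DA)}\qquad x_k=\argmax_{x\in C}\big(\ip{y_k}x-\Theta(x)\big),\qquad y_{k+1}=y_k-h_k\nabla\Psi(x_k).
\]

\noindent\textbf{Hypothesis $\mathbf H_h$:} $0<h_k\le2$ and $\sum_kh_k=+\infty$.

\smallskip
Both objectives below are convex. Their gradients are $1$-Lipschitz, because the linear forms under the integrals have squared norm at most $2$ and the weight is at most $1/e$.

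\begin{theorem}\label{DA}
In $\R^3$, with coordinates $x=(p,\xi,\zeta)$, let $C$ be the closed convex hull of the points $c_j=((-1)^j,4^{-j},16^{-j})$, $j\ge0$, and let
\[
\Psi(x)=\frac12\int_0^1e^{-1/\eps}(\zeta-\eps\xi)_+^2\,d\eps .
\]
For every continuous $1$-strongly convex $\Theta:C\to\R$, there is $y_0\in\R^3$ such that, for all steps satisfying $\mathbf H_h$, the sequence $(x_k)$ generated by {\rm(DA)} does not converge.
\end{theorem}

Next, equip the real symmetric $3\times3$ matrices with the Frobenius norm. Let $\mathcal D$ be the set of those which are positive semidefinite with trace one.

\begin{theorem}\label{MEG}
Let $c(\eps)=\frac14\sin\sqrt{1+\log(1/\eps)}$ and
\[
\Psi(X)=\frac12\int_0^1e^{-1/\eps}\big(X_{33}-\eps X_{13}-\eps c(\eps)X_{23}\big)_+^2\,d\eps .
\]
Assume $\mathbf H_h$. Let $Y_0=0$ and $Y_{k+1}=Y_k-h_k\nabla\Psi(X_k)$, with either of the two rules
\[
X_k=\proj_{\mathcal D}Y_k,\qquad\qquad X_k=\frac{\exp Y_k}{\tr\exp Y_k}.
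\]
Then $X_0=I/3$ and $\liminf(X_k)_{12}<0<\limsup(X_k)_{12}$. In particular $(X_k)$ does not converge.
\end{theorem}

These two rules are (DA) on $\mathcal D$ with $\Theta=\frac12\|X\|^2$ and $\Theta=\tr X\log X$. The latter is $1$-strongly convex by the quantum Pinsker inequality.

\subsection{Preliminary results}
Let $\Theta^*(y)=\max_{x\in C}(\ip yx-\Theta(x))$. This function is convex, its gradient is $1$-Lipschitz, and $x_k=\nabla\Theta^*(y_k)$. In both examples $\nabla\Psi(0)=0$, so $\ip{\nabla\Psi(x)}x\ge\|\nabla\Psi(x)\|^2$ by cocoercivity. With $h_k\le2$ we get
\begin{equation}\label{energy}
\ip{x_k}{y_{k+1}-y_k}\le\Theta^*(y_{k+1})-\Theta^*(y_k)\le\ip{x_k}{y_{k+1}-y_k}+\tfrac12\|y_{k+1}-y_k\|^2\le0 .
\end{equation}
The weight $e^{-1/\eps}$ makes the loss of energy in \eqref{energy} very small, by the following lemma.

\begin{lemma}\label{conc}
Let $l:[0,1]\to\R$ be Lipschitz, with $l(0)=0$ and $\frac12\le l'\le2$. For $q>0$, let $\E_q$ be the mean for the probability density on $[0,1]$ proportional to $e^{-1/\eps}(q-l(\eps))_+$.

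1. If $q=l(\eps_*)$ with $\eps_*\in\,]0,1]$, then $\E_q|\eps_*-\eps|\le5\eps_*^2$.

2. If $0<\tilde q\le q$, then $\E_q\,l\ge\tilde q-40\tilde q^{\,2}$.
\end{lemma}

\begin{proof}
1. On $]0,\eps_*]$ the function $\psi=e^{-1/\eps}$ satisfies $\psi\le\eps_*^2\psi'$, and $\eps_*-\eps\le2(q-l)$. Integrating by parts,
\[
\int_0^{\eps_*}\psi\,(\eps_*-\eps)(q-l)\le\eps_*^2\int_0^{\eps_*}\psi\,\big(q-l+(\eps_*-\eps)l'\big)\le5\eps_*^2\int_0^{\eps_*}\psi\,(q-l).
\]

2. We may assume $\tilde q\le\frac12$. Then $\tilde q=l(\eps_*)$ with $\eps_*\le2\tilde q$, and item 1 gives $\E_{\tilde q}\,l\ge\tilde q-40\tilde q^{\,2}$. On $\{l<q\}$, the ratio $(\tilde q-l)_+/(q-l)$ is nonincreasing while $l$ is increasing. Chebyshev's integral inequality gives $\E_{\tilde q}\,l\le\E_q\,l$.
\end{proof}

\subsection{Divergence in dimension three}
Let $C$ and $\Psi$ be as in Theorem \ref{DA}, and let $\sigma_C$ be the support function of $C$. The next lemma covers both the algorithm and the dynamic.

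\begin{lemma}\label{R3}
For every $\Omega>0$ there is $y_0\in\R^3$ with the following property. Let $x:[0,+\infty[\,\to C$ be measurable, let $y(t)=y_0-\int_0^t\nabla\Psi(x)$, and suppose that for all $t$
\begin{equation}\label{hyp}
\ip{y(t)}{x(t)}\ge\sigma_C(y(t))-\Omega,\qquad
\int_0^t\ip x{\dot y}-\Omega\le\sigma_C(y(t))-\sigma_C(y_0)\le\Omega .
\end{equation}
Then each of the inequalities $p(t)\ge\frac12$ and $p(t)\le-\frac12$ holds for arbitrarily large $t$.
\end{lemma}

\begin{proof}
Take $r_0=10\,\Omega\cdot16^J$ and $y_0=r_0(0,\,2\cdot4^{-J},\,-1)$, where the integer $J\ge1$ will be large. Then $\sigma_C(y_0)=10\Omega$. Since $\partial_\xi\Psi\le0\le\partial_\zeta\Psi$, we can write $y=r(0,2\ell,-1)$ with $\ell>0$ and $\dot r=\partial_\zeta\Psi(x)\ge0$.

By \eqref{hyp}, $\sigma_C(y)\le11\Omega$. If $\ell\ge1$ then $\ip y{c_0}\ge r>11\Omega$; so $\ell<1$. Choosing $j$ with $\ell/4<4^{-j}\le\ell$ gives $\sigma_C(y)\ge\frac7{16}r\ell^2$. Hence
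\begin{equation}\label{ell}
r\ell^2\le26\,\Omega .
\end{equation}

On $C$ we have $\xi^2\le\zeta\le\xi$. As long as $\sigma_C(y)\ge2\Omega$, \eqref{hyp} gives $2\ell\xi-\zeta>0$. So $\xi>0$, and $q=\zeta/\xi$ satisfies $\xi\le q\le\min(1,2\ell)$. By Lemma \ref{conc} with $l(\eps)=\eps$, and by \eqref{ell},
\[
-\ip x{\dot y}=\xi\,\E_q(q-\eps)\,\dot r\le5q^3\dot r\le40\,(26\Omega/r)^{3/2}\,\dot r .
\]
The integral of the right side is at most $80(26\Omega)^{3/2}r_0^{-1/2}$. Choose $J$ so that this is at most $\Omega$. By \eqref{hyp} and continuity, $\sigma_C(y)\ge8\Omega$ for all time.

We have $r\to\infty$. Otherwise $2r\ell\xi\ge7\Omega$ would keep $x$ in a compact subset of $\{\zeta>0\}$, on which $\dot r=\partial_\zeta\Psi$ has a positive lower bound. By \eqref{ell}, $\ell\to0$. So there are times $t_j\to\infty$ with $\ell(t_j)=4^{-j}$.

At time $t_j$ we have $\ip y{c_j}=\sigma_C(y)$, and $\ip y{c_i}\le\frac7{16}\sigma_C(y)$ for $i\ne j$. Hence the affine inequality
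\[
\ip yx\le\sigma_C(y)\Big(1-\tfrac9{32}\big(1-(-1)^jp\big)\Big)
\]
holds at every $c_i$, and therefore on $C$. Together with \eqref{hyp} and $\sigma_C(y)\ge8\Omega$, it gives $(-1)^jp(t_j)\ge\frac59$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{DA}]
Let $x(t)=x_k$ on consecutive intervals of lengths $h_k$. Then $y(t)$ interpolates the $y_k$ linearly. We have $|\Theta^*-\sigma_C|\le\max|\Theta|$ and $\|y_{k+1}-y_k\|\le2\sqrt3$. So the definition of $x_k$ and \eqref{energy} give \eqref{hyp}, with $\Omega$ depending only on $\max|\Theta|$. Apply Lemma \ref{R3}.
\end{proof}

\begin{proof}[End of the proof of Theorem \ref{main} c)]
Suppose that $\bar m=\sup m<\infty$. It suffices to treat $\Hi=\R^3$. Let $\Phi$ be the indicator function of $C$ and $B=\nabla\Psi$; then $0\in S$. For an orbit of \eqref{RN}, set
\[
y=e^tv+mx-\int_0^t\dot mx,\qquad\text{so that}\quad\dot y=-e^t\nabla\Psi(x).
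\]
Any initial value $y_0$ can be obtained, by taking $x_0=\proj_C(y_0/m(0))$ and $v_0=y_0-m(0)x_0$. Since $v$ is normal to $C$ at $x$, we have $\sigma_C(e^tv)=e^t\ip vx$, and $\ip v{\dot x}=0$ by \eqref{chain}. Thus
\[
\frac d{dt}\Big(\sigma_C(e^tv)+\frac m2\|x\|^2\Big)=\ip x{\dot y}+\frac{\dot m}2\|x\|^2 .
\]
Moreover $\|x\|\le\sqrt3$, $\|y-e^tv\|\le2\sqrt3\,\bar m$ and $\ip x{\dot y}\le0$. Hence \eqref{hyp} holds with $\Omega=15\bar m$. Lemma \ref{R3}, applied in the time $e^t-1$, gives a divergent orbit.
\end{proof}

\subsection{Divergence on density matrices}

\begin{proof}[Proof of Theorem \ref{MEG}]
Write $\xi=(X_{13},X_{23})$, $\zeta=X_{33}$ and $a(\eps)=\eps(1,c(\eps))$. We have $|c|\le\frac14$, $|\eps c'(\eps)|\le\frac18$, and $\eps c'(\eps)\to0$ as $\eps\to0$. The form of $\nabla\Psi$ gives
\begin{equation}\label{Y}
Y_k=\begin{pmatrix}0&w_k\\ w_k^{\top}&-r_k\end{pmatrix},\qquad r_{k+1}-r_k=\delta_k,\qquad w_{k+1}-w_k=\tfrac12\delta_k\bar a_k .
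\end{equation}
Here $w_k=(w_k^1,w_k^2)\in\R^2$, the increments $\delta_k=h_k\partial_\zeta\Psi(X_k)\ge0$ are bounded, and $\bar a_k$ is the mean of $a$ for the density proportional to $e^{-1/\eps}(\zeta_k-\ip{a(\eps)}{\xi_k})_+$. Note that $\partial_\zeta\Psi>0$ wherever $\zeta>0$. Since $X_0=I/3$, we have $r_k>0$, $w_k^1>0$ and $|w_k^2|\le w_k^1/4$ for all $k\ge1$.

\smallskip
\noindent\textbf{Spectral decomposition.}
Fix $k\ge1$, omit the index, and put $u=w/\|w\|$. The eigenvalues of $Y$ are $\Lambda>0$, $0$ and $-\Lambda-r$. The corresponding eigenvectors are $(u\cos\phi,\sin\phi)$, $(u^\perp,0)$ and $(-u\sin\phi,\cos\phi)$, where $0<\phi<\pi/4$ and
\begin{equation}\label{spec}
\|w\|^2=\Lambda(\Lambda+r),\qquad\tan^2\phi=\frac\Lambda{\Lambda+r}.
\end{equation}
The matrix $X$ has the same eigenvectors, with eigenvalues $\nu_+>\nu_0\ge\nu_-\ge0$. These are obtained by projecting the eigenvalues of $Y$ onto the simplex, or by normalizing their exponentials. In both cases
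\begin{equation}\label{gap}
\nu_+-\nu_0\ge\tfrac13(1-e^{-\Lambda}),\qquad\nu_-\le e^{-r}\ \text{ if }r\ge1 .
\end{equation}
We find $\xi=(\nu_+-\nu_-)\sin\phi\cos\phi\;u$ and $\zeta=(\nu_+-\nu_-)\sin^2\phi+\nu_->0$. Therefore
\begin{equation}\label{q}
q:=\frac\zeta{\|\xi\|}=\tan\phi+\frac{\nu_-}{(\nu_+-\nu_-)\sin\phi\cos\phi}\ge\tan\phi .
\end{equation}
The function $l=\ip au$ satisfies the assumptions of Lemma \ref{conc}, and $\bar a=\E_q\,a$.

\smallskip
\noindent\textbf{Bounds on the largest eigenvalue.}
By \eqref{energy}, $\Theta^*(Y_k)\le\Theta^*(0)$. Hence $\Lambda_k\le\max\Theta-\min\Theta\le\log3$. Now test $Y_{k+1}$ on the top eigenvector of $Y_k$. By \eqref{Y}, \eqref{q} and item 2 of Lemma \ref{conc},
\[
\Lambda_{k+1}\ge\Lambda_k+\delta_k\sin\phi\cos\phi\,\big(\E_q\,l-\tan\phi\big)\ge\Lambda_k-40\,\delta_k\tan^3\phi\ge\Lambda_k\big(1-50\,\delta_kr_k^{-3/2}\big).
\]
The series $\sum_{k\ge1}\delta_kr_k^{-3/2}$ converges, because the $\delta_k$ are the bounded increments of $r_k\ge r_1>0$. Since every $\Lambda_k$ is positive, we conclude that $\inf_{k\ge1}\Lambda_k>0$.

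Next, $r_k\to\infty$. Otherwise $Y_k$ would converge to a matrix of the form \eqref{Y} with $w\ne0$. Then $X_k$ would converge to a matrix with $\zeta>0$, and $\sum h_k=\infty$ would force $\sum\delta_k=\infty$.

\smallskip
\noindent\textbf{Oscillation of the top eigenvector.}
By \eqref{spec}, \eqref{gap} and \eqref{q}, the three quantities $\tan\phi_k$, $q_k$ and $1/w_k^1$ are of the exact order $r_k^{-1/2}$. For large $k$ we can thus write $q_k=l(\eps_k)$, with $\eps_k$ of this same order. Since $a$ is Lipschitz, item 1 of Lemma \ref{conc} gives $\bar a_k=a(\eps_k)+O(\eps_k^2)$. Since $\eps c'(\eps)\to0$, we obtain
\[
\frac{w_{k+1}^2-w_k^2}{w_{k+1}^1-w_k^1}=c(\eps_k)+o(1)=c(1/w_k^1)+o(1).
\]
The function $G(z)=z\,c(1/z)$ satisfies $G'(z)=c(1/z)+o(1)$ as $z\to\infty$. The sequence $w_k^1$ increases to infinity with bounded increments. So the increments of $w_k^2-G(w_k^1)$ are $o(w_{k+1}^1-w_k^1)$, and summation gives
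\[
w_k^2/w_k^1=c(1/w_k^1)+o(1).
\]
The right side has both $\frac14$ and $-\frac14$ as cluster values. Finally, since $\phi_k\to0$,
\[
(X_k)_{12}=\big(\nu_+-\nu_0+o(1)\big)\,u_k^1u_k^2 ,
\]
and $\nu_+-\nu_0$ has a positive lower bound by \eqref{gap}. The theorem follows.
\end{proof}

\section{Perspective}\label{S4}

1. Theorem \ref{main} does not cover parameters that oscillate, or that decay faster than $e^{-t}$. We also do not know whether \eqref{Cc} is necessary in dimension two.

\smallskip
2. In discrete time we have treated only dual averaging. Between this method and the (FBN) algorithm of \cite{AA} lie the schemes whose proximal parameter $\mu_k$ grows more slowly than $k$. Condition \eqref{Ca} suggests that $\mu_k=O(\sqrt k)$ is their threshold in Hilbert space.

\smallskip
3. The objectives of Section \ref{S3} are infinitely flat along the iterates, and Lemma \ref{conc} relies on this. It would be interesting to decide whether the iterates of Euclidean dual averaging converge when the objective and the constraint set are convex and semi-algebraic.

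\end{document}
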